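# How Long Reputations Take to Settle in Limited-Capacity Online Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Huang, Başar, Liu and Chen observed in simulations that the reputations of capacity-limited sellers converge to a stable state ordered by rating. We study how long convergence can take in their model when each seller posts the price at which a buyer takes one unit. Let $S$ be the number of sellers, and let $\gamma>0$ be the smallest difference between the growth rates of two adjacently ranked sellers. Let $t_0\ge 64S^2/\gamma^2$ bound the initial rating-weighted sales. With probability at least $0.99$, the ranking is final by slot $t_0(4/\gamma)^{S(S-1)/2}$. For every $S$, this exponent is attained by markets with widely different capacities in which these prices are the unique equilibrium. With one buyer per seller, three ratings and $\gamma=\Theta(1/S)$, we construct a market whose ranking ends up ordered by rating, but not before slot $t_02^{\lfloor S^2/4\rfloor}$. If the number of buyers has a log-concave tail, the worst-case exponent drops to exactly $2S-3$. For Poisson arrivals it lies between $S-1$ and $2S-3$.

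## I. Introduction

### A. Background and Motivation

In an online market, reputation attracts buyers and sales build reputation. A good seller who starts behind must therefore catch up while selling less often than the sellers ahead of him. A platform wants to know whether he will succeed, and when.

Ma et al. [1] model this feedback together with price competition. They prove convergence when a seller with unlimited capacity monopolizes the market. For limited capacities, they simulate six sellers with Poisson arrivals and find stable states in which reputations follow the order of the ratings.

A stable state is a useful prediction only if the market reaches it in reasonable time. This paper shows how far the convergence observed in [1] can be turned into a guarantee.

### B. Model and Problem Formulation

We use the two limited capacity scenarios of [1], at the prices that make each buyer purchase one unit. Buyers then fill the sellers in order of reputation. In all our examples these prices are strictly dominant in every slot, provided that the production cost is small enough.

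A seller's *score* is his rating times his past sales, and his *speed* is its expected growth per slot. Two sellers with nearly equal speeds take a long time to change places. We therefore measure time against the *margin* $\gamma$, the least speed difference between two neighbors in any ranking. If speeds did not depend on rank, gaps of size $t_0$ would close within $O(t_0/\gamma)$ slots for any number of sellers. We ask two questions:

- *Arbitrary Arrivals:* How much delay does competition for a limited number of buyers add?
- *Regular Arrivals:* Is the delay smaller for the Poisson arrivals simulated in [1]?

### C. Solutions and Contributions

One overtaking can create the conditions for the next. While the market waits for the first, the gap that the second must close keeps growing, so the delays multiply. We determine how long such a cascade can be. The following bounds hold with probability at least $0.99$, for $\gamma>0$ and $t_0$ as in (3) below.

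- *Upper Bound:* The ranking is final by slot $t_0(4/\gamma)^{\binom S2}$ (Theorem 1).
- *One Buyer Per Seller:* Three ratings suffice to delay the final ranking until slot $t_02^{\lfloor S^2/4\rfloor}$. This persists under relative perturbations of order $1/S$ (Theorem 2).
- *Multiple Buyers Per Seller:* With suitable unequal capacities, all $\binom S2$ pairs change order, each waiting for the previous pair. The exponent in the upper bound is thus exact (Theorem 3).
- *Log-Concave Arrivals:* For log-concave tails, the exact worst-case exponent is $2S-3$. Every Poisson law admits exponent at least $S-1$ (Theorems 4 and 5).

Section II reviews earlier work, and Section III sets up the model. Section IV gives the upper bound and the tools for lower bounds. Sections V–VII treat the three scenarios, and Section VIII concludes. The appendices contain the proofs.

## II. Literature Review

### A. Reputation and Ranking-Based Processes

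The market model is that of [1]. At our prices, its scores form a ranking-based process in the sense of Analytis, Gelastopoulos and Stojic [2], which is the closest mathematical work. They prove that the ranking eventually freezes under a reinforcement condition, and they characterize the possible final rankings. Two-color urns of this type go back to Hill, Lane and Sudderth [3], and Jourdain and Reygner [4] study diffusions with order-dependent drifts.

Almost sure convergence is therefore not our contribution. The convergence theorem of [2] does not bound the time of the last change, which is our subject.

### B. Duration of Competitions

Jiang, Figueiredo, Ribeiro and Towsley [5] study the tail of the time of the last tie in Pólya urns with two competitors. Cascades of overtakings need more than two. The last collision time of many particles on a line is analyzed in [6], [7] for elastic collisions, which preserve the set of velocities. Peserico and Pretto [8] prove exponentially slow convergence in rank for the HITS algorithm, which is a linear iteration.

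We know of no earlier worst-case bounds on the settling time of a ranking-based process with many competitors. Two of our arguments borrow from sorting [9]. Theorem 3 uses the order of exchanges of the cocktail-shaker sort, and the count in Theorem 4 adapts the usual analysis of parallel bubble sort.

## III. System Model

### A. Interactions between Sellers and Buyers

There are $S\ge2$ sellers with unit cost $c>0$. Seller $s$ has a rating $\omega_s>0$, an integer capacity $b_s\ge1$, and $X_s[t]\ge1$ completed transactions at the start of slot $t$. His score and reputation are
$$Y_s[t]=\omega_sX_s[t],\qquad r_s[t]=\frac{Y_s[t]}{\sum_iY_i[t]}.$$

The numbers $K[t]$ of arriving buyers are independent and identically distributed. We write $Q_k=\Pr[K\ge k]$ and $B=\sum_sb_s$, and assume $Q_B>0$. A buyer goes to the available seller with the largest ratio $r_s/p_s$ and buys $\rho/p_s-1/r_s$ units, where $\rho>0$ is a parameter. At the price
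$$\bar p_s=\frac{\rho r_s}{1+r_s},\tag{1}$$
he buys one unit, and the ratio $(1+r_s)/\rho$ increases with reputation.

The two scenarios are as follows.

- *One buyer per seller* [1, Game 3], with $b_s=1$. Seller $s$ serves at most one buyer and picks a price in $[\max\{c,\bar p_s\},\rho r_s]$.
- *Multiple buyers per seller* [1, Game 4], with a minimum purchase of one unit. Seller $s$ picks a price of at least $c$ that induces a purchase $y\in[1,b_s]$, and serves up to $\lfloor b_s/y\rfloor$ buyers. Here (1) is the multi-seller price of [1, Lemma 9].

In the dynamic game of [1], sellers play in each slot a subgame perfect Nash equilibrium (SPNE) of the repeated game with reputations held at their current values.

**Lemma 1.** *Suppose that $\rho r_s\ge4c$ for all $s$.*

*(a) With one buyer per seller, $\bar p_s$ is strictly dominant in the single-slot game.*

*(b) With multiple buyers per seller, suppose that all discount factors are at most $\delta<1$ and that $1-Q_B<(1-\delta)r_s/(5b_s)$ for all $s$. Then $\bar p_s$ is strictly dominant in the single-slot game, and always posting it is the only SPNE.*

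*Proof:* See Appendix A.

### B. Seller Reputation

From now on all sellers post (1). The *ranking* lists the sellers by decreasing score, with place 1 at the top. If the sellers ahead of $s$ have total capacity $L$, then $s$ completes $\min\{b_s,(K-L)^+\}$ transactions. His speed is
$$v_s=\omega_s\sum_{k=L+1}^{L+b_s}Q_k.\tag{2}$$

Our upper bounds concern this process, so they apply to a market as long as it uses the prices (1). For our lower bounds, we also verify the hypotheses of Lemma 1 in every slot.

We call $w_s=\omega_sb_s$ the *strength* of $s$. Scaling all ratings leaves reputations unchanged, so we assume $w_s\le1$. Ties in score are broken by a fixed priority that favors stronger sellers. In [1] they are broken at random. No tie occurs if all ratios of ratings are irrational, and each of our lower bounds holds for such ratings.

**Lemma 2.** *On every sample path, each pair of sellers changes order at most once. Almost surely $r_s[t]\to v_s/\sum_iv_i$, with speeds taken in the final ranking.*

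*Proof:* See Appendix B.

### C. Margin and Settling Time

The *settling time* $T$ is the first slot from which the ranking is constant. For $1\le k<S$, the *gap* $g_k$ is the score in place $k$ minus the score in place $k+1$. The *drift* $D_k$ is the corresponding difference of speeds. The margin is
$$\gamma=\min_{\sigma,k}|D_k(\sigma)|\le1,$$
where $\sigma$ ranges over all rankings.

Suppose that $\gamma>0$. We are free to choose the number of the first slot, and we take an integer
$$t_0\ge\max\{64S^2/\gamma^2,\ \text{largest initial score}\}.\tag{3}$$
Scores grow by at most one per slot, so $Y_s[t]\le t$ always.

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-4Se^{-\gamma^2t_0/32}>0.99$ on which, for all $s$, $k$ and $t\ge t'\ge t_0$,*
$$\Big|Y_s[t]-Y_s[t']-\sum_{\tau=t'}^{t-1}v_s[\tau]\Big|\le\frac{\gamma t}8,\tag{4}$$
$$\Big|g_k[t]-g_k[t']-\sum_{\tau=t'}^{t-1}D_k[\tau]\Big|\le\frac{\gamma t}2.\tag{5}$$

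*Proof:* See Appendix C.

All our time bounds hold on $\mathcal E$. In particular, the slow convergence in our examples is their typical behavior.

## IV. General Limited Capacity Analysis

### A. Upper Bound

**Theorem 1.** *For all capacities, ratings and arrival laws with $\gamma>0$, on $\mathcal E$,*
$$T\le t_0\,(4/\gamma)^{\binom S2}.$$

*Proof:* See Appendix D.

Each change of ranking multiplies the age of the market by at most $4/\gamma$. For the bound to be attained, every pair must change order, no two pursuits may run in parallel, and every pursuer must be only barely faster than his target.

### B. Slow Overtakings

A *swap at $k$* exchanges the sellers in places $k$ and $k+1$. It *occurs in slot $t$* if $t$ is the first slot with the new order. A set of rankings is *closed* if every swap at an index with negative drift leads from the set back into it.

Given a ranking and an integer $t_0\ge64S^2/\gamma^2$, the *spread start* gives the seller $s$ in place $k$ the history
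$$X_s[t_0]=\Big\lceil\frac{t_0}{\omega_s}\Big(1-\frac k{2S}\Big)\Big\rceil.$$
All scores then lie in $[t_0/2,t_0]$, and all gaps are at least $t_0/(3S)$.

**Lemma 4.** *Let $0<4\gamma\le\Delta\le1/(3S)$. Let $\mathcal R$ be a closed set of rankings, in each of which $D_k+D_{k+1}\ge\Delta$ for $1\le k\le S-2$. From a spread start in $\mathcal R$, the following hold on $\mathcal E$.*

*(a) The ranking stays in $\mathcal R$. Each change consists of disjoint swaps with negative drifts, and the final ranking has no negative drift.*

*(b) If a pair with drift $D$ has held its two places since slot $t'$, and its swap occurs in slot $t$, then $t\ge t'\Delta/(3|D|)$.*

*(c) If all speeds are at least $\mu$, where $\gamma\le\mu\le1/2$, then $r_s[t]\ge2\mu/(3S)$ for all $s$ and $t$.*

*Proof:* See Appendix E.

The hypothesis keeps any three sellers from being close at once. A seller who has just passed one rival is then behind the next by an amount proportional to the age of the market.

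Our exact bounds come from perturbing markets with zero margin. A *critical chain* of length $\ell$ is a sequence of rankings $\sigma_0,\dots,\sigma_\ell$ with two properties:

1. The ranking $\sigma_i$ arises from $\sigma_{i-1}$ by a swap at $k_i$ that moves a strictly stronger seller up, and $|k_{i+1}-k_i|=1$.
2. We have $D_{k_i}(\sigma_{i-1})=0$ for each $i$, and all other drifts of these rankings are positive.

**Lemma 5.** *Suppose that a market has a critical chain of length $\ell\ge1$. There are $\kappa>0$ and a sequence of rating vectors, converging to the given one and with margins $\gamma>0$ tending to zero, for which every spread start of $\sigma_0$ gives*
$$T\ge t_0\,(\kappa/\gamma)^\ell\quad\text{on }\mathcal E.$$
*These ratings have irrational ratios, and Lemma 4 applies to them.*

*Proof:* See Appendix F.

## V. One Buyer Per Seller Scenario

With unit capacities, seller $s$ in place $k$ has speed $\omega_sQ_k$. We build a range of places that sellers can cross only one at a time.

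Fix $S\ge4$ and $\beta\ge2$, and put
$$m=\lfloor S/2\rfloor,\qquad f=\lfloor(S-m)/2\rfloor,\qquad d=\frac1{4S},\qquad\theta=\frac1{25\beta}.$$
There are $f$ *low* sellers with rating $e^{-2d}$, $m$ *medium* sellers with rating $e^{-d}$, and $S-m-f$ *high* sellers with rating $1$.

The *corridor* consists of places $f+1,\dots,f+m+1$. An index $k$ is *inner* if places $k$ and $k+1$ both lie in the corridor. Set $Q_1=1$, $Q_{S+1}=0$ and, for $1\le k<S$,
$$Q_{k+1}=Q_ke^{-d\alpha_k},\qquad \alpha_k=\begin{cases}1-\theta,&k\text{ inner},\\ 3/2,&\text{otherwise}.\end{cases}$$

**Theorem 2.** *Multiply each rating and each $Q_k$ above by an arbitrary factor in $[e^{-1/(400\beta S)},1]$. Then*
$$\frac1{400\beta S}\le\gamma\le\frac3{200\beta S}.$$
*From a spread start with the low sellers first and the high sellers last, the following hold on $\mathcal E$.*

*(a) The final ranking lists the high, then the medium, then the low sellers.*

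*(b) The settling time satisfies $T\ge t_0\,\beta^{\lfloor S^2/4\rfloor}\ge t_0\,(400S\gamma)^{-\lfloor S^2/4\rfloor}$.*

*(c) Some sellers $u,x$ satisfy $r_u[t]\le r_x[t]$ for all $t\le t_0\,\beta^{\lfloor S^2/4\rfloor-m}$, although $\lim_t r_u[t]/r_x[t]>1.1$.*

*(d) If $\rho\ge12Sc$, then Lemma 1(a) applies in every slot.*

*Proof:* See Appendix G.

A high seller climbs slowly past all the medium sellers. On leaving the corridor, he pushes a low seller into it. That seller sinks slowly to the bottom and lets the next high seller in.

This market has the stable state suggested by [1], and its prices are dominant strategies. Yet with 16 sellers and $\beta=2$, it must grow $2^{64}$ times older before its ranking is final. By part (c), the reputations themselves also converge slowly: a ratio of two of them stays a constant factor away from its limit for $2^{\Omega(S^2)}$ slots.

## VI. Multiple Buyers Per Seller Scenario

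With unequal capacities, a seller's speed depends on which sellers are ahead of him. This gives enough freedom to match Theorem 1.

**Theorem 3.** *For every $S\ge2$ and $\delta\in[0,1)$, there are capacities, an arrival law, an initial ranking and a constant $\kappa>0$ with the following property. For arbitrarily small $\gamma>0$, there are ratings with margin $\gamma$ for which every spread start of that ranking gives*
$$T\ge t_0\,(\kappa/\gamma)^{\binom S2}\quad\text{on }\mathcal E.$$
*If $\rho\ge12Sc$ and all discount factors are at most $\delta$, then on $\mathcal E$ Lemma 1(b) applies in every slot.*

*Proof:* See Appendix H.

We build the market backward from its final ranking. Undoing a swap replaces two speeds by a weighted average, which makes that swap critical. The main task is to find one arrival law that produces all these speeds. Geometrically growing capacities allow this, because each swap is then governed by its own range of values of $K$.

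The capacities and ratings in this example span many orders of magnitude. It fixes the exact exponent, while Theorem 2 gives a quadratic exponent for nearly identical sellers.

## VII. Log-Concave Arrival Scenario

The arrival law has a *log-concave tail* if $Q_{k+1}/Q_k$ is nonincreasing for $1\le k<B$. Poisson and geometric laws have this property.

**Theorem 4.** *If the tail is log-concave and $\gamma>0$, then for all capacities and ratings, on $\mathcal E$,*
$$T\le t_0\,(8/\gamma)^{2S-3}.$$

*Proof:* See Appendix I.

Under such a law, overtaking only gets harder as a pair moves down the ranking. There may still be quadratically many overtakings, but they fit into $2S-3$ parallel rounds.

**Theorem 5.** *Let $S\ge2$ and let all capacities be one.*

*(a) For some arrival law with a log-concave tail, there are ratings with a critical chain of length $2S-3$.*

*(b) For every Poisson law, there are ratings with a critical chain of length $S-1$.*

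*The lower bound of Lemma 5 therefore holds with these exponents. On $\mathcal E$, Lemma 1(a) applies in every slot once $\rho/c$ exceeds a constant independent of $\gamma$ and $t_0$.*

*Proof:* See Appendix J.

Table I collects the results.

**Table I. Worst-case exponent of $1/\gamma$ in $T/t_0$**

| Arrivals | Unit capacities | Arbitrary capacities |
|---|---|---|
| Arbitrary | between $\lfloor S^2/4\rfloor$ and $\binom S2$ | exactly $\binom S2$ |
| Log-concave tail | exactly $2S-3$ | exactly $2S-3$ |
| Poisson | between $S-1$ and $2S-3$ | between $S-1$ and $2S-3$ |

## VIII. Conclusion

At the prices (1), reputations in the limited capacity markets of [1] converge, but the wait can be exponential in the square of the number of sellers. The worst-case exponent of $1/\gamma$ is $\binom S2$ in general and $2S-3$ for log-concave tails.

We have not determined the exact exponent for unit capacities or for Poisson arrivals. In both cases our bounds differ by a factor of at most two. Our upper bounds also leave open markets in which sellers undercut one another or exit.

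## Appendix A: Proof of Lemma 1

We drop the index $s$. Since $\rho r\ge4c\ge c(1+r)^2$, we have $\bar p\ge\sqrt{c\rho r}>c$.

(a) The lowest admissible price is $\bar p$. The profit per buyer, $(p-c)(\rho/p-1/r)$, is nonnegative on the admissible range and strictly decreasing for $p\ge\sqrt{c\rho r}$. The probability of being chosen is positive and nonincreasing in $p$. Hence $\bar p$ is strictly dominant.

(b) Put $\Pi=(\bar p-c)b$. The other sellers serve at most $B-b$ buyers, so $\bar p$ earns between $Q_B\Pi$ and $\Pi$ in expectation. Any other price has the form $p=\rho r/(1+ry)<\bar p$ with $y>1$.

If $y\le1+1/(2b)$, the seller sells at most $y(b-1)\le b-1/2$ units. If $y>1+1/(2b)$, then
$$\frac{p-c}{\bar p-c}\le\frac{p}{\bar p}=\frac{1+r}{1+ry}\le1-\frac r{5b}.$$
In both cases he earns at most $(1-r/(5b))\Pi<Q_B\Pi$. This proves dominance.

Let $\delta'\le\delta$ be his discount factor. After any history, always posting $\bar p$ guarantees $Q_B\Pi/(1-\delta')$. Posting another price now yields at most $\Pi/(1-\delta')-\Pi r/(5b)$, which is strictly less. Thus every SPNE prescribes $\bar p$ after every history. Conversely, repeating a single-slot equilibrium is an SPNE. ∎

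## Appendix B: Proof of Lemma 2

Let $u$ have priority over $x$ and be ahead of $x$. If $x$ sells anything in the current slot, then $u$ sells out and gains $w_u\ge w_x$. So $Y_u-Y_x$ does not decrease, and $u$ stays ahead forever. Each pair therefore changes order at most once.

A score minus its accumulated speed is a martingale with bounded increments, so it is $o(t)$ almost surely. Hence $Y_s[t]/t$ tends to the final speed of $s$, which is positive. ∎

## Appendix C: Proof of Lemma 3

For each seller, sum his gains in score minus his speeds, starting from slot $t_0$. For each place, do the same for its current occupant. This gives $2S$ martingales $M$ with $M[t_0]=0$. Conditionally on the past, each increment lies in an interval of length one.

By Hoeffding's lemma [10], a centered variable $\xi$ with values in such an interval satisfies $\mathbb Ee^{a\xi}\le e^{a^2/8}$. With $\eta=\gamma/16$, it follows that
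$$\exp\big(8\eta M[t]-8\eta^2(t-t_0)\big)$$
is a nonnegative supermartingale starting at one. It is at least $e^{8\eta^2t_0}$ whenever $M[t]\ge\eta t$. By the maximal inequality, this ever happens with probability at most $e^{-\gamma^2t_0/32}$. The same holds for $-M$.

Let $\mathcal E$ be the event that $|M[t]|\le\gamma t/16$ for all $t$ and all $2S$ martingales. Its complement has probability at most $4Se^{-\gamma^2t_0/32}\le4Se^{-2S^2}<0.01$. On $\mathcal E$, (4) is immediate.

The score in place $k$ grows by the gain of its occupant, except when the ranking changes. That happens at most $\binom S2$ times, and both quantities always lie in $[0,1]$. The error in (5) is therefore at most $4\gamma t/16+S^2\le\gamma t/2$, by (3). ∎

## Appendix D: Proof of Theorem 1

We first record two facts that hold on $\mathcal E$.

**(F1)** *If $D_k<0$ in slots $t',\dots,t-1$, then $t\le4t'/\gamma$.* Indeed, (5) gives $0\le g_k[t]\le t'-\gamma(t-t')+\gamma t/2$.

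**(F2)** *If $x$ is ahead of $u$ in slot $t'$ and behind him in slot $t>t'$, and $v_x-v_u\ge\gamma$ in slots $t',\dots,t-1$, then $t\le2t'$.* Indeed, (4) gives $0\ge Y_x[t]-Y_u[t]\ge\gamma(t-t')-\gamma t/4$.

Suppose that a ranking holds in slots $t',\dots,t-1$ and changes in slot $t$. If it has a negative drift, (F1) applies. Otherwise all its drifts are at least $\gamma$. One of its adjacent pairs is reversed in slot $t$, and (F2) applies to that pair.

In both cases $t\le4t'/\gamma$. By Lemma 2, there are at most $\binom S2$ changes. ∎

## Appendix E: Proof of Lemma 4

We prove (a) and (b) by induction on $t$. Suppose that the rankings and their changes are as claimed through slot $t-1$. For $t_0\le\tau\le t$, (5) gives
$$g_k[\tau]+g_{k+1}[\tau]\ge2\Delta t_0+\Delta(\tau-t_0)-\gamma\tau\ge\tfrac34\Delta\tau.\tag{6}$$
Also $\Delta t_0\ge4\gamma t_0\ge8$.

Two sellers who change order between consecutive slots have scores within one of each other in both slots. By (6), only adjacent pairs can be reversed in slot $t$. These pairs are disjoint, since reversing two overlapping pairs would reverse a nonadjacent pair.

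Consider a swap at $k$ that occurs in slot $t$. Let $D$ be its drift, and let $t'$ be the first slot from which the two sellers have held their places. We claim that
$$g_k[t']\ge\tfrac34\Delta t'-1.$$
If $t'=t_0$, this follows from the spread start. Otherwise one of the two arrived by a swap in slot $t'$. By Lemma 2 that swap was not at $k$, so it was at $k-1$ or $k+1$. The gap at that index was at most one in slot $t'$, and (6) gives the claim.

The set of sellers ahead of the pair is constant in slots $t',\dots,t-1$, so its drift is $D$ throughout. Since $g_k[t]\le1$ and $\Delta t'/4\ge2$, (5) yields
$$0\ge\tfrac12\Delta t'+D(t-t')-\tfrac12\gamma t.$$
If $D\ge\gamma$, the right side is at least $\gamma t/2>0$, which is impossible. Hence $D\le-\gamma$ and $\Delta t'/2\le3|D|t/2$. This proves (b).

Disjoint swaps do not affect each other's drifts. Performing them one at a time shows that the new ranking is in $\mathcal R$, which completes the induction. By (F1), the final ranking has no negative drift.

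For (c), (4) gives $Y_s[t]\ge t_0/2+\mu(t-t_0)-\gamma t/8\ge7\mu t/8$, while the scores sum to at most $St$. ∎

## Appendix F: Proof of Lemma 5

Number the sellers by nonincreasing strength, and replace $\omega_s$ by $(1-s\zeta)\omega_s$ for small $\zeta>0$. For all but countably many $\zeta$, every ratio of two ratings is irrational.

Consider any ranking with $x$ directly ahead of $u$, and let $v_x,v_u$ be their unperturbed speeds. If $v_x\ne v_u$, the perturbed drift stays bounded away from zero as $\zeta\to0$. If $v_x=v_u$, it equals $v_x(u-x)\zeta\ne0$. The second case occurs, and there are finitely many rankings, so $\gamma=\Theta(\zeta)$.

In each swap of the chain we have $u<x$. Its drift is therefore negative, with absolute value at most $C\gamma$ for a constant $C$. All other drifts along the chain exceed a positive constant. For small $\zeta$, Lemma 4 applies to $\mathcal R=\{\sigma_0,\dots,\sigma_\ell\}$ with $\Delta$ independent of $\zeta$.

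By Lemma 4(a), the ranking runs through the whole chain. Let swap $i$ occur in slot $t_i$. For $i\ge2$, one of its sellers took his place in slot $t_{i-1}$, because $|k_i-k_{i-1}|=1$. Lemma 4(b) gives $t_i\ge t_{i-1}\Delta/(3C\gamma)$ for every $i\ge1$. Take $\kappa=\Delta/(3C)$. ∎

## Appendix G: Proof of Theorem 2

*Step 1: Drifts.* Give the low, medium and high sellers levels $0$, $1$ and $2$. The perturbation keeps $Q$ nonincreasing and lowers the logarithm of each speed by at most $\theta d/2$. Every speed lies in $[e^{-2Sd},1]\subset[1/2,1]$. So the difference of two speeds is the difference of their logarithms times a factor in $[1/2,1]$.

Suppose that the level rises by $R$ from place $k$ to place $k+1$. The logarithm of the upper speed minus that of the lower speed is within $\theta d/2$ of $d(\alpha_k-R)$. Since $|\alpha_k-R|\ge\theta$, we get $\gamma\ge\theta d/4$. The drift is negative in exactly two cases:

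- $R=2$;
- $R=1$ and $k$ is inner.

In the second case $|D_k|\le3\theta d/2$. This proves both bounds on $\gamma$.

*Step 2: A closed set.* Let $\mathcal R$ consist of the rankings in which all medium sellers are in the corridor. The corridor then contains exactly one other seller, whom we call the *traveler*. The initial ranking is in $\mathcal R$, and $\mathcal R$ is closed by Step 1.

Take a ranking in $\mathcal R$. If $k$ and $k+1$ are both inner, the level rises by at most one from place $k$ to place $k+2$, and $\alpha_k+\alpha_{k+1}=2-2\theta$. Otherwise it rises by at most two, and $\alpha_k+\alpha_{k+1}\ge5/2-\theta$. In both cases,
$$D_k+D_{k+1}\ge\frac d2\Big(\frac12-\frac{3\theta}2\Big)\ge\frac d5.$$
Also $4\gamma\le6\theta d\le d/5$. Thus Lemma 4 applies with $\Delta=d/5$ and $\mu=1/2$. It gives $r_s[t]\ge1/(3S)$, which proves (d).

*Step 3: The final ranking.* This ranking lies in $\mathcal R$ and has no negative drift. The number of high sellers is $f$ or $f+1$.

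If the traveler is high, he must be in place $f+1$. No low seller is directly ahead of a high one, so the first $f+1$ sellers are high. These are all the high sellers.

If the traveler is low, he must be in place $f+m+1$, and everyone behind him is low. These $S-m-f\ge f$ sellers are all the low sellers. In both cases (a) follows.

*Step 4: Time.* By (a), each medium seller swaps with each of the $S-m$ nonmedium sellers. These are exactly the swaps at inner indices, so there are $m(S-m)=\lfloor S^2/4\rfloor$ inner swaps. Each moves the current traveler, so they occur in distinct slots $t_1<t_2<\cdots$.

For $i\ge2$, the pair in inner swap $i$ cannot have held its places since before slot $t_{i-1}$. Otherwise the traveler would not have moved in that slot. Lemma 4(b) gives, for all $i\ge1$,
$$t_i\ge t_{i-1}\,\frac{d/5}{9\theta d/2}\ge\beta\,t_{i-1}.$$
This proves (b).

*Step 5: Reputations.* High sellers never move down, and low sellers never move up. A traveler therefore leaves the corridor only after swapping with all $m$ medium sellers. Through slot $t_{m(S-m-1)}$, the last traveler has swapped with none of them.

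Pair him with the medium seller who finishes farthest from him. They finish one level and at least $m$ places apart, in the opposite of their initial order. The logarithm of their final speed ratio is at least
$$d\big(m(1-\theta)+1-\theta/2\big)\ge\frac{1-\theta}8>\ln1.1.$$
Lemma 2 now gives (c), after removing a null set from $\mathcal E$. ∎

## Appendix H: Proof of Theorem 3

We construct a critical chain of length $\ell=\binom S2$. Constants in $O(\cdot)$ depend only on $S$. For a large integer $N$ and a small $\epsilon>0$, give seller $j\in\{1,\dots,S\}$ the parameters
$$a_j=(-1)^jj,\qquad b_j=N^{j-1},\qquad w_j=1+\epsilon a_j,\qquad\omega_j=w_j/b_j.$$
We normalize the ratings and $Q$ at the end.

*Step 1: The swaps.* Let $\sigma_0=(\dots,5,3,1,2,4,\dots)$, which lists the sellers by increasing strength. Run phases $j=S,S-1,\dots,2$. At the start of phase $j$, sellers $1,\dots,j$ form a contiguous block in their original order. Seller $j$ is at its bottom if $j$ is even, and at its top if $j$ is odd. During the phase he moves to the other end by $j-1$ swaps.

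This defines $\sigma_0,\dots,\sigma_\ell$, and $\sigma_\ell$ is the reverse of $\sigma_0$. Each swap moves a strictly stronger seller up. Phase $j$ ends by swapping $j$ with $j-1$, so any two consecutive swaps share exactly one seller. Hence $|k_{i+1}-k_i|=1$.

*Step 2: Target speeds.* In $\sigma_\ell$, give seller $j$ the target speed $V_j=1+3S\epsilon a_j$. Now undo the swaps in reverse order. When undoing the swap of $x$ and $j$, where $x<j$, replace both targets by their average with weights proportional to $1/\omega_x$ and $1/\omega_j$. Call this average $V_{x,j}$.

We claim that the targets have the drifts required of a critical chain. All drifts in $\sigma_\ell$ are positive. Suppose that all drifts in $\sigma_i$ are positive, apart from a zero at $k_{i+1}$ when $i<\ell$. Then $D_{k_i}(\sigma_i)>0$. Averaging strictly lowers the target in place $k_i$ and strictly raises the target in place $k_i+1$. So $D_{k_i}$ becomes zero, the neighboring drifts strictly increase, and the others are unchanged. Since $k_{i+1}=k_i\pm1$, the claim follows by induction.

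All targets are averages of the $V_j$, so they equal $1+O(\epsilon)$. Seller $j$ keeps the target $V_j$ until phase $j$ is undone. In that phase, each of his partners has relative weight $O(1/N)$. Therefore
$$V_{x,j}=V_j+O(\epsilon/N).\tag{7}$$

*Step 3: A partition of the buyers.* In a given ranking, call the summation range in (2) the seller's *interval*. Let $F_j$ be the interval of $j$ in $\sigma_\ell$, which is also his interval at the end of phase $j$. For $x<j$, let $I_{x,j}$ be the interval of $x$ at the start of phase $j$. He keeps it until he swaps with $j$.

Since $b_j>b_1+\dots+b_{j-1}$, the intervals $I_{x,j}$ with $x<j$ lie inside $F_j$. They fill its beginning if $j$ is even and its end if $j$ is odd. Let $I_{j,j}$ be the rest of $F_j$.

The intervals $I_{x,j}$ with $1\le x\le j\le S$ partition $\{1,\dots,B\}$. The $F_j$ appear in order of decreasing $a_j$. Within $F_j$, the $I_{x,j}$ appear in order of increasing $a_x$.

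*Step 4: The arrival law.* For $x<j$, set $Q_k=V_{x,j}/w_x$ on $I_{x,j}$. On $I_{j,j}$, let $Q_k$ be the constant that makes the mean of $Q$ over $F_j$ equal to $V_j/w_j$. Set $Q_k=0$ for $k>B$.

The speeds (2) then equal the targets. This holds in $\sigma_\ell$ by construction. Undoing the swap of $x$ and $j$ preserves the union of their intervals, so it preserves $v_x/\omega_x+v_j/\omega_j$. The averaging in Step 2 preserves the same sum for the targets. Seller $x$ returns to $I_{x,j}$, where his speed is $V_{x,j}$. Hence the speed of $j$ is also $V_{x,j}$, and backward induction applies.

It remains to check that $Q$ is nonincreasing. The interval $I_{j,j}$ covers all but an $O(1/N)$ fraction of $F_j$. Together with (7), this gives, for all $x\le j$ and $k\in I_{x,j}$,
$$Q_k=1+\epsilon\big(3Sa_j-a_x+O(1/N+\epsilon)\big).$$

The integers $3Sa_j-a_x$ strictly decrease along the partition. Within $F_j$, this holds because $a_x$ increases. From one $F_j$ to the next, $3Sa_j$ falls by at least $3S$, while $a_x$ changes by at most $2S$. Fix $N$ large enough that the error term is below $1/2$ in absolute value for all small $\epsilon$. Then $Q$ is nonincreasing.

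*Step 5: Equilibrium.* Divide $Q$ by $Q_1$, and divide the ratings by $\max_jw_j$. This gives a valid market and multiplies all speeds by a common factor, so the chain remains critical.

Now $Q_B$ and all strengths are $1-O(\epsilon)$. Choose $\epsilon$ so small that every speed in every ranking exceeds $1/2$ and
$$1-Q_B<\frac{1-\delta}{15S\,N^{S-1}}.$$
Lemma 5 gives the bound on $T$. Lemma 4(c) gives $r_s[t]\ge1/(3S)$ on $\mathcal E$. With $\rho\ge12Sc$, the hypotheses of Lemma 1(b) hold in every slot. ∎

## Appendix I: Proof of Theorem 4

*Step 1: Monotonicity.* Let $u$ be directly behind $x$, with total capacity $L$ ahead of $x$, and put $n=L+b_x$. Then
$$\frac{v_u}{v_x}=\frac{\omega_u\sum_{i=1}^{b_u}Q_{n+i}/Q_n}{\omega_x\sum_{i=0}^{b_x-1}Q_{n-i}/Q_n}.$$
By log-concavity, the numerator is nonincreasing in $L$ and the denominator is nondecreasing.

Suppose that this pair has positive drift at $L$. Take any ranking in which $u$ is behind $x$ and the capacity ahead of $x$ is at least $L$. Moving $u$ directly behind $x$ cannot lower $v_u$, and it gives a positive drift, which is at least $\gamma$. Hence $v_x-v_u\ge\gamma$ in every such ranking.

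*Step 2: One round.* Fix a sample path in $\mathcal E$. For $1\le j<S$, let $W_j$ be the set of the last $j$ sellers in the final ranking. Let $z_j[t]$ be the first place held by a member of $W_j$ in slot $t$. By Lemma 2, a member never overtakes a nonmember, so $z_j$ is nondecreasing.

*Claim: If $z_j[t']=k$ and a nonmember holds place $k+1$ in slot $t'$, then $z_j[t^*]>k$ for some $t^*\le8t'/\gamma$.*

There are at least $k$ nonmembers, so there is a first slot $t^*$ with $z_j[t^*]>k$. Let $x$ and $u_0$ hold places $k$ and $k+1$ in slot $t'$. The $k-1$ sellers ahead of $x$ stay ahead of all members forever, and all members other than $x$ stay behind $u_0$. In slots $t',\dots,t^*-1$, it follows that $x$ holds place $k$ and a nonmember holds place $k+1$.

Let $\tau$ be the first of these slots with $D_k>0$, or let $\tau=t^*$ if there is none. By (F1), $\tau\le4t'/\gamma$. If $\tau=t^*$, we are done.

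Otherwise, let $u$ hold place $k+1$ in slot $\tau$. He is a nonmember, so he overtakes $x$ in some slot $t\ge t^*$. The capacity ahead of $x$ never falls below its value in slot $\tau$. Step 1 gives $v_x-v_u\ge\gamma$ in slots $\tau,\dots,t-1$. By (F2), $t^*\le t\le2\tau\le8t'/\gamma$, which proves the claim.

*Step 3: Counting rounds.* Put $t_{i+1}=\lfloor8t_i/\gamma\rfloor$. We show by induction on $i$ that, for all $1\le j<S$,
$$z_j[t_i]\ge\min\{S-j+1,\ i+3-2j\}.\tag{8}$$
For $i=0$, the right side is at most one.

Assume (8) for $i$, and let $k=z_j[t_i]$. Since $z_j$ is nondecreasing, the only case to check is $k=i+3-2j\le S-j$. Suppose that place $k+1$ holds a member of $W_j$ in slot $t_i$. Then $j\ge2$, and one of the places $k,k+1$ holds a member of $W_{j-1}$. But (8) gives $z_{j-1}[t_i]\ge k+2$, a contradiction. So the claim applies, and $z_j[t_{i+1}]\ge k+1$.

For $i=2S-3$, (8) says that every $W_j$ occupies the last $j$ places. The ranking in slot $t_{2S-3}$ is thus the final one, and by Lemma 2 it does not change again. ∎

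## Appendix J: Proof of Theorem 5

(a) Fix $q\in(0,1)$. Let $Q_1=1$, and let $Q_{k+1}/Q_k$ equal $q$ for $k\le S-2$ and $q^2$ for $k\ge S-1$. This tail is log-concave. Start with a low seller of rating $q^2$, followed by $S-2$ medium sellers of rating $q$ and a high seller of rating $1$.

Move the low seller to the bottom, and then move the high seller to the top. The swaps are at indices
$$1,2,\dots,S-1,S-2,\dots,1.$$
With $x$ directly ahead of $u$, the drift has the sign of $\omega_x-q\omega_u$ at $k\le S-2$, and the sign of $\omega_x-q^2\omega_u$ at $k=S-1$. Each listed swap therefore has zero drift.

The only other adjacent pair with the lower rating ahead consists of a medium seller and the high seller at index $S-1$. Its drift has the sign of $q-q^2>0$. All remaining drifts are positive because $Q$ strictly decreases. This is a critical chain of length $2S-3$.

(b) For a Poisson law with mean $\lambda>0$, the quantity
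$$\frac{Q_k}{\Pr[K=k]}=\sum_{i\ge0}\frac{\lambda^i\,k!}{(k+i)!}$$
strictly decreases in $k$. Hence so does $Q_{k+1}/Q_k=1-\Pr[K=k]/Q_k$.

Set $\omega_k=Q_{k+1}/Q_k$ for $k<S$, and $\omega_S=1$. Start from the ranking $(1,\dots,S)$ and move seller $S$ to the top. When he is directly behind seller $k$, the drift is $\omega_kQ_k-Q_{k+1}=0$. Every other adjacent pair has the higher rating ahead, so its drift is positive. This is a critical chain of length $S-1$.

In both parts, all speeds stay above a positive constant under the perturbation of Lemma 5. By Lemma 4(c), so do all reputations on $\mathcal E$. Lemma 1(a) then applies once $\rho/c$ is large enough. ∎
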